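\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{{\LARGE \textbf{Robust Moment Closure over Arbitrary Horizons for the Time-Homogeneous Chemical Master Equation}}}
\author{Claude}
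\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first $n$ moments of the Chemical Master Equation (CME) usually do not satisfy a closed system of equations. Naghnaeian and Del Vecchio showed that affine Moment Closure Functions (MCFs) estimate the missing moments, at a single instant, as well as nonlinear ones in the worst case. We extend this comparison to the trajectories of the closed system. We assume time-independent polynomial propensities and a convex, invariant class of distributions with uniformly bounded moments. We prove that there is one constant affine MCF whose worst-case error is at most $(2d+1)^2$ times that of the best nonlinear prediction from the initial moments. This holds for every moment in the equations and every horizon, finite or infinite, simultaneously. Here $d$ is the number of independent retained moments, including the zeroth. The factor does not depend on the rates or the population size, and a bimolecular example shows that it cannot be replaced by less than $d/2$. In contrast, the MCF that is optimal at a single instant can have unbounded trajectory error. If an exponential moment is bounded on the class, our closures converge geometrically in $n$, uniformly in time. The closure is obtained from a fixed-point argument; we do not give an efficient algorithm for computing it.
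\end{abstract}

\thispagestyle{empty} \pagestyle{empty}

\section{Introduction}

When some species of a reaction network are present in small numbers, the network is usually modeled by a continuous-time Markov chain. The distribution of this chain solves the Chemical Master Equation (CME) \cite{gillespie}. The CME has one unknown for each vector of molecule counts, while the quantities of interest are often just a few means and variances. It is therefore natural to work with the moments of order at most $n$.

If the network has bimolecular reactions, the derivatives of these moments generally involve moments of higher order. A Moment Closure Function (MCF) expresses the higher moments through the lower ones and so yields a finite system of Ordinary Differential Equations (ODEs). Two errors are then in play:

\begin{description}
\item[(a)] The \emph{static error} is the difference between the true higher moments and the MCF evaluated at the true lower moments.
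\item[(b)] The \emph{trajectory error} is the difference between the true moments and those computed from the closed system.
\end{description}

Classical MCFs are based on an assumed distribution \cite{whittle}, on derivative matching \cite{singh}, or on maximum entropy \cite{smadbeck}. Closed systems can behave unphysically \cite{schnoerr}, which makes error guarantees important. Naghnaeian and Del Vecchio \cite{ND} introduced Robust Moment Closure (RMC), which minimizes the worst-case static error over all distributions on a finite state space. Their main theorem says that an affine MCF attains the minimum over all MCFs, in the $l_\infty$ norm. This is an instance of the optimality of affine methods for recovering linear functionals, due to Smolyak, Bakhvalov and Sukharev \cite{bakhvalov,sukharev}. The trajectory error is bounded in \cite{ND} by the static error times a gain of the closed system, but this gain is not controlled.

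Other work gives guarantees of different kinds. Mathematical programming encloses the moments without closing their equations \cite{dowdy,kuntz}. The scheme of \cite{wagner} treats the missing moments as control inputs and tracks estimates from stochastic simulation. Several closures for diffusions on the torus converge on finite horizons under regularity conditions \cite{bal}. There are also error bounds for compressions of reversible Markov chains \cite{fornace} and for Koopman approximations on non-invariant subspaces \cite{conradie}. In linear systems theory, a time-invariant reduced model attains the best low-rank error in the Hankel norm \cite{glover}, but there the reduced state is free and the norm is of $L_2$ type. To our knowledge, it has not been determined how affine and nonlinear MCFs compare in worst-case trajectory error.

In this paper, we make that comparison for networks with time-independent polynomial propensities. The worst case is taken over a convex, invariant class of distributions with uniformly bounded moments, so the molecule counts need not be bounded. Our main result, Theorem \ref{thm:main}, gives one constant affine MCF that is optimal within the factor $(2d+1)^2$ on all horizons at once, where $d$ counts the independent retained moments. The competitor may be any function of time and the initial moments. We show that the RMC closure does not have this property with any finite factor. We also show that exact optimality fails: a nonlinear MCF can beat every affine one by a factor proportional to $d$. The worst-case price of using affine closures is thus polynomial in $d$, with exponent between one and two. As an application, we obtain closures that converge geometrically and uniformly in time when an exponential moment is bounded. Proofs are collected in the Appendix.

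\section{Preliminaries}

We write $|x|$ for the Euclidean norm of a vector and $\|M\|_F$ for the Frobenius norm of a matrix. The space of real polynomials of degree at most $k$ in $q$ variables is $\cF_k$. For a distribution $P$ we put $\langle P,f\rangle=\sum_sP(s)f(s)$.

Let $\cH$ be the open set of real $d\times d$ Hurwitz matrices, that is, matrices whose eigenvalues have negative real parts. For $G\in\cH$ define
\begin{equation}
Q_G=\int_0^\infty e^{G^Tt}e^{Gt}\,dt,\qquad h_G(t)=e^{Gt}Q_G^{-1}.
\label{eq:Qh}
\end{equation}
The matrix $Q_G$ is positive definite and is the unique solution of
\begin{equation}
G^TQ_G+Q_GG=-I. \label{eq:lyap}
\end{equation}
The next lemma is a form of the classical bound on the $L_1$ norm of an impulse response by twice the sum of its Hankel singular values \cite{GCP}. We will use the fact that the bound does not depend on the time scales of $G$.

\begin{lemma}
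\label{lem:kernel}For every $G\in\cH$, $\int_0^\infty\|h_G(t)\|_F\,dt\le 2d$.
\end{lemma}

Consider a network with $q$ species, count vector $S(t)\in\cX\subseteq\mathbb{Z}_{\ge0}^q$, and finitely many reactions. Reaction $j$ has propensity $a_j$ and stoichiometry vector $\gamma_j$. The generator of the chain is
\begin{equation*}
\cL f(s)=\sum_ja_j(s)\,[f(s+\gamma_j)-f(s)].
\end{equation*}
If $S(0)$ has distribution $P$, we denote the distribution of $S(t)$ by $P_t$. It solves the CME
\begin{equation*}
\dot P_t(s)=\sum_j\bigl[a_j(s-\gamma_j)P_t(s-\gamma_j)-a_j(s)P_t(s)\bigr].
\end{equation*}
Fix the closure order $n\ge1$. We work under two assumptions.

\begin{assumption}
\label{as:poly}The propensities are time-independent polynomials of degree at most $l$, where $l\ge2$. They are nonnegative on $\cX$, and $s+\gamma_j\in\cX$ whenever $s\in\cX$ and $a_j(s)>0$.
\end{assumption}

\begin{assumption}
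\label{as:class}The initial distribution lies in a nonempty convex set $\cP$ of distributions on $\cX$. For $P\in\cP$, the chain is non-explosive and $P_t\in\cP$ for all $t\ge0$. The moments of order at most $n+l$ are uniformly bounded on $\cP$.
\end{assumption}

If $\cX$ is finite, the set of all distributions on $\cX$ satisfies Assumption \ref{as:class}. This is the case of no prior information studied in \cite{ND}. For infinite $\cX$, suppose that $\cL W\le c_1-c_2W$ with $c_1,c_2>0$ and $W(s)\ge c_3(1+|s|)^{n+l}$, $c_3>0$. By the Foster--Lyapunov criterion \cite{meyn}, any nonempty set $\{P:\langle P,W\rangle\le B\}$ with $B\ge c_1/c_2$ then satisfies the assumption. We do not assume irreducibility or reversibility. Unlike \cite{ND}, we do not allow time-varying rates.

\section{Basic Setup}

Put $N=n+l-1$. Let $\Psi$ be the vector of monomials of degrees $1,\dots,n$, and $\Psi_+$ the vector of monomials of degrees $n+1,\dots,N$. The retained and the missing moments are
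\begin{equation*}
E_n(t)=\langle P_t,\Psi\rangle,\qquad \mu(t)=\langle P_t,\Psi_+\rangle .
\end{equation*}
Since $\cL\cF_n\subseteq\cF_N$, there is a polynomial identity $\cL\Psi=A\Psi+b\Psi_++r$ with constant $A$, $b$ and $r$. The following is standard.

\begin{proposition}
\label{prop:moments}Under Assumptions \ref{as:poly} and \ref{as:class}, for each $P\in\cP$ the functions $E_n$ and $\mu$ are continuous, and
\begin{equation}
\dot E_n=AE_n+b\mu+r. \label{eq:moments}
\end{equation}
\end{proposition}

An MCF $\phi$ turns (\ref{eq:moments}) into the closed system
\begin{equation}
\dot\nu=A\nu+b\phi(\nu)+r,\qquad \nu(0)=E_n(0). \label{eq:closed}
\end{equation}
It is affine if $\phi(\nu)=K\nu+K_0$ with constant $K$ and $K_0$. Any $f\in\cF_N$ can be written as $f=f_0+f_1^T\Psi+f_2^T\Psi_+$. The closed system estimates $\langle P_t,f\rangle$ by
\begin{equation*}
\nu_f(t)=f_0+f_1^T\nu(t)+f_2^T\phi(\nu(t)).
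\end{equation*}

\section{Robust Moment Closure for Trajectories}

For a horizon $T\in[0,\infty]$, define the worst-case trajectory error
\begin{equation*}
\varepsilon_\phi(f,T)=\sup_{P\in\cP}\ \sup_{0\le t\le T}\bigl|\langle P_t,f\rangle-\nu_f(t)\bigr| .
\end{equation*}
For $T=\infty$, the inner supremum is over all finite $t\ge0$. We compare $\varepsilon_\phi$ with
\begin{equation}
\varepsilon^o_{NL}(f,T)=\inf_\Phi\sup_{P\in\cP}\sup_{0\le t\le T}\bigl|\langle P_t,f\rangle-\Phi(t,E_n(0))\bigr|, \label{eq:NL}
\end{equation}
where $\Phi$ ranges over all real functions. Every well-posed closure initialized at $E_n(0)$ defines such a $\Phi$, even if it is nonlinear, varies in time, or has memory. Hence none has an error below $\varepsilon^o_{NL}$. The static problem of \cite{ND} is the case in which $T=0$ and $f$ runs through the entries of $\Psi_+$.

To evaluate (\ref{eq:NL}), regard $f\in\cF_N$ as the bounded function $\hat f(P)=\langle P,f\rangle$ on $\cP$. For functions $u$ on $\cP$, put $\|u\|=\sup_{P\in\cP}|u(P)|$ and $(\sT_tu)(P)=u(P_t)$. Let
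\begin{equation*}
V=\{\hat f:f\in\cF_n\},\qquad d=\dim V\le\binom{n+q}{q}.
\end{equation*}
Thus $d$ is the number of moments of orders $0,\dots,n$ that are linearly independent on $\cP$. Distances to $V$ are measured in $\|\cdot\|$. The next statement is Sukharev's theorem \cite{sukharev} in our setting. At $T=0$ it gives the equality of the affine and nonlinear static errors in \cite{ND}.

\begin{proposition}
\label{prop:NL}Under Assumptions \ref{as:poly} and \ref{as:class}, for $f\in\cF_N$,
\begin{equation}
\varepsilon^o_{NL}(f,T)=\sup_{0\le t\le T}\dist(\sT_t\hat f,V). \label{eq:dist}
\end{equation}
\end{proposition}

Proposition \ref{prop:NL} provides a separate affine estimate for each $f$ and each $t$. These estimates need not solve any autonomous ODE. The question is whether the single pair $(K,K_0)$ in (\ref{eq:closed}) can compete with all of them.

\subsection{Affine versus Nonlinear Closures along Trajectories}

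Minimizing the static error does not achieve this. Consider the autocatalytic reaction $X+Y\to2X$ with $U$ molecules in total. The count of $X$ has state space $\cX=\{0,\dots,U\}$ and increases by one at rate $s(U-s)$. Let $\cP$ be the set of all distributions on $\cX$.

\begin{proposition}
\label{prop:diverge}For this network and every odd $n<U$, exactly one affine MCF minimizes the worst-case static error in the moment of order $n+1$. With this MCF, $|E_n(t)-\nu(t)|\to\infty$ as $t\to\infty$, for every initial distribution.
\end{proposition}

For instance, if $n=1$ and $U$ is even, the computed mean is $\nu(0)+U^2t/8$. Since $\varepsilon^o_{NL}(f,\infty)\le\|\hat f\|<\infty$, exact static optimality has to be given up in order to obtain any finite factor on all horizons. Our main result is that a factor depending only on $d$ can then be attained.

\begin{theorem}
\label{thm:main}Under Assumptions \ref{as:poly} and \ref{as:class}, there is an affine MCF $\phi(\nu)=K\nu+K_0$ such that
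\begin{equation}
\varepsilon_\phi(f,T)\le(2d+1)^2\,\varepsilon^o_{NL}(f,T) \label{eq:main}
\end{equation}
for all $f\in\cF_N$ and all $T\in[0,\infty]$.
\end{theorem}

The MCF depends on the network, on $n$ and on $\cP$, but not on $f$, $T$ or the initial distribution. Taking $T=\infty$ shows that the solution of (\ref{eq:closed}) is bounded for every $P\in\cP$.

The construction is as follows. Let $M(t)$ be a slightly discounted least-squares compression of $\sT_t$ to $V$, written as a $d\times d$ matrix with $M(0)=I$. We look for $G\in\cH$ such that
\begin{equation}
\int_0^\infty e^{G^Tt}\bigl(M(t)-e^{Gt}\bigr)\,dt=0. \label{eq:fixed}
\end{equation}
A higher moment is then replaced by the element of $V$ whose trajectory under $G$ best fits its own future. Equation (\ref{eq:fixed}) says that this replacement leaves the retained moments unchanged. It also forces the closed dynamics to be $G$, up to the discount. The trajectory error is then governed by the kernel $h_G$, to which Lemma \ref{lem:kernel} applies.

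The orthogonality in (\ref{eq:fixed}) is known in model reduction as $\mathcal{H}_2$ pseudo-optimality \cite{wolf}, and a related self-consistency condition appears in \cite{flagg}. Projection by fitting future trajectories is used in \cite{kogelbauer} for invariant slow subspaces. Here $V$ is prescribed and need not be invariant. The new steps are the solvability of (\ref{eq:fixed}), which we prove by a degree argument, and the resulting worst-case estimate. The least-squares weights are chosen together with $G$, in the spirit of optimal design \cite{KW}.

\begin{remark}
Suppose that $\cX$ is finite and $\cP$ contains all distributions on $\cX$. For any $\lambda\in(0,1)$, the proof obtains an MCF with factor $(2d+1)^2e^{\lambda T}/(1-\lambda)$ from one solution of a finite system of nonlinear equations. We do not prove that this system can be solved in polynomial time. In this respect the linear program of \cite{ND} retains an advantage.
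\end{remark}

The factor in (\ref{eq:main}) must grow with $d$.

\begin{theorem}
\label{thm:lower}In both statements below, $\cP$ is the set of all distributions on a finite set $\cX$, and Assumptions \ref{as:poly} and \ref{as:class} hold.

(a) Let $m\ge4$ be even and let $\eta>0$. There are a bimolecular mass-action network with $m+1$ species and a set $\cX$ of $m+1$ states for which $n=1$ gives $d=m$, and the following hold. A globally Lipschitz MCF has error at most $2/d$ in every mean, at all times and for all $P\in\cP$. For the count $f$ of one species, $\varepsilon^o_{NL}(f,\infty)\le1/d$, while every affine MCF has $\varepsilon_\phi(f,\infty)\ge\frac12-\eta$.

(b) For every $n\ge1$ there is a one-species network with $\cX=\{0,\dots,n+1\}$ and $l=d=n+1$ with the following property. For every affine MCF, some $f\in\cF_n$ satisfies
\begin{equation*}
\varepsilon^o_{NL}(f,\infty)\le\frac{2}{\sqrt d},\qquad \varepsilon_\phi(f,\infty)\ge\frac12-\frac{2}{\sqrt d}.
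\end{equation*}
\end{theorem}

For even $d\ge4$, the best possible factor in Theorem \ref{thm:main} therefore lies between $d/2$ and $(2d+1)^2$. By (a), the lower bound holds even if the affine MCF is tuned to a single mean. By (b), the factor is unbounded also for one species on a full interval of states, if propensities of high degree are allowed.

\subsection{Error Quantification}

Theorem \ref{thm:main} and (\ref{eq:dist}) bound the trajectory error without reference to a gain of the closed system. The bound extends to vectors of moments. Any seminorm $p$ is a supremum of functions $x\mapsto|c^Tx|$. Applying (\ref{eq:main}) to each $f=c^T\Psi$ gives
\begin{multline*}
\sup_{P\in\cP,\,t\le T}p\bigl(E_n(t)-\nu(t)\bigr)\\
\le(2d+1)^2\inf_\Phi\sup_{P\in\cP,\,t\le T}p\bigl(E_n(t)-\Phi(t,E_n(0))\bigr),
\end{multline*}
where $\Phi$ is now vector valued. The same MCF serves for every $p$.

For a fixed number of species, the factor is polynomial in $n$. Geometric decay of $\varepsilon^o_{NL}$ is therefore inherited by affine closures, as in the next result.

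\begin{corollary}
\label{cor:conv}Let Assumptions \ref{as:poly} and \ref{as:class} hold, and suppose that $\langle P,\zeta^{s_1+\dots+s_q}\rangle\le B$ on $\cP$ for some $\zeta>1$. For each $n$, let $\phi_n$ be the affine MCF of Theorem \ref{thm:main}. There is $\varrho\in(0,1)$, depending only on $\zeta$, such that for every polynomial $f$ and every $n\ge\deg f$,
\begin{equation*}
\varepsilon_{\phi_n}(f,\infty)\le c\,\varrho^n ,
\end{equation*}
where $c$ depends only on $f$, $q$, $\zeta$ and $B$.
\end{corollary}

As an example, take the open network $\emptyset\to X$, $2X\to\emptyset$, with propensities $k_1$ and $k_2s(s-1)$, where $k_1,k_2>0$. For $W(s)=\zeta^s$,
\begin{equation*}
\cL W=\bigl[k_1(\zeta-1)-k_2s(s-1)(1-\zeta^{-2})\bigr]W\le c_1-W
\end{equation*}
with a suitable $c_1\ge1$. The corollary thus applies to $\cP=\{P:\langle P,W\rangle\le B\}$ for every $B\ge c_1$.

\section{Conclusion}

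For time-independent polynomial propensities and a convex invariant class with bounded moments, one constant affine MCF is optimal within the factor $(2d+1)^2$ on every horizon. Nonlinearity, time dependence and memory in the closure can improve the worst-case error by at most this factor, whatever the rates and the population size. Nonlinearity alone can improve it by a factor of order $d$. The exact order between $d$ and $d^2$ remains open, as does the efficient computation of the closure.

\section*{APPENDIX}

\subsection*{Proof of Lemma \protect\ref{lem:kernel}}

Write $Q=Q_G$. Multiplying (\ref{eq:lyap}) by $Q^{-1}$ on both sides gives $GQ^{-1}+Q^{-1}G^T=-Q^{-2}$. Hence
\begin{equation}
Q^{-1}=\int_0^\infty e^{Gt}Q^{-2}e^{G^Tt}\,dt. \label{eq:Qinv}
\end{equation}
We have $h_G(2t)=(e^{Gt}Q^{-1/2})(Q^{1/2}e^{Gt}Q^{-1})$. By (\ref{eq:Qh}) and (\ref{eq:Qinv}), the squared Frobenius norm of each factor has integral $\tr I=d$. The Cauchy--Schwarz inequality gives $\int_0^\infty\|h_G(2t)\|_F\,dt\le d$, which is the claim.

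\subsection*{Proof of Proposition \protect\ref{prop:moments}}

Each $P_t(s)$ is continuous in $t$. The bound on the moments of order $N+1$ makes the series $\langle P_t,f\rangle$ converge uniformly in $t$ for $f\in\cF_N$. This proves continuity. For $f\in\cF_n$,
\begin{equation*}
\sum_ja_j(s)|f(s+\gamma_j)-f(s)|\le c(1+|s|)^N .
\end{equation*}
The sum of the absolute jumps of $f(S(\cdot))$ on $[0,t]$ is therefore integrable. Compensating the jumps gives
\begin{equation*}
\langle P_t,f\rangle=\langle P,f\rangle+\int_0^t\langle P_\tau,\cL f\rangle\,d\tau ,
\end{equation*}
and (\ref{eq:moments}) follows.

\subsection*{Proof of Proposition \protect\ref{prop:NL}}

Every element of $V$ is a function of $E_n(0)$, which proves ``$\le$''. Conversely, fix $t$, put $u=\sT_t\hat f$, and suppose that some $\Phi$ has worst-case error at most $\epsilon$ at time $t$.

Let $F\subseteq\cP$ be finite, and let $\delta_F=\min_{v\in V}\max_F|u-v|$. If $\delta_F>0$, duality gives numbers $\alpha_P$, $P\in F$, with
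\begin{gather*}
\sum|\alpha_P|=1,\qquad \sum\alpha_Pu(P)=\delta_F,\\
\sum\alpha_Pv(P)=0\quad(v\in V).
\end{gather*}
Since $1\in V$, the positive and negative parts of $\alpha$ each have mass $1/2$. The mixtures $P^\pm=2\sum\alpha_P^\pm P$ belong to $\cP$ and have the same retained moments. As $u$ is affine, $u(P^+)-u(P^-)=2\delta_F$. Both mixtures receive the same prediction, so $\delta_F\le\epsilon$.

Choose a finite set $F_0\subseteq\cP$ on which no nonzero element of $V$ vanishes identically. For finite $F\supseteq F_0$, the sets $\{v\in V:\max_F|u-v|\le\epsilon\}$ are nonempty and compact, and they decrease as $F$ grows. They have a common point, so $\dist(u,V)\le\epsilon$.

\subsection*{Proof of Proposition \protect\ref{prop:diverge}}

The worst-case static error of an affine MCF is $\max_{\cX}|p|$, where $p(s)=s^{n+1}-K\Psi(s)-K_0$. The set $\cX$ has at least $n+2$ points. By the Chebyshev alternation theorem \cite{cheney}, the minimizing monic polynomial $p$ is unique, and it takes nonzero values of alternating sign at $n+2$ points of $\cX$. All its zeros thus lie in $(0,U)$, so $p(0)\ne0$. Since $n+1$ is even, uniqueness gives $p(U-s)=p(s)$.

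It follows that $p(s)-p(0)=s(U-s)g(s)$ with $g\in\cF_{n-1}$. Choose $f\in\cF_n$ with $f(s+1)-f(s)=g(s)$. Then $\cL f=p-p(0)$. The closure replaces the expectation of $p$ by zero, so $\dot\nu_f=-p(0)$. Thus $|\nu_f(t)|\to\infty$, while $\langle P_t,f\rangle$ is bounded.

\subsection*{Proof of Theorem \protect\ref{thm:main}}

We first solve (\ref{eq:fixed}), together with a fixed-point equation for a parameter.

\begin{lemma}
\label{lem:fixed}Let $\Delta\subset\R^k$ be nonempty, compact and convex, and let $\omega:\cH\times\Delta\to\Delta$ be continuous. Let $M_w(t)\in\R^{d\times d}$ be continuous in $(w,t)\in\Delta\times[0,\infty)$ and continuously differentiable in $t$. Suppose that $M_w(0)=I$ and
\begin{equation*}
\|M_w(t)\|_F+\|\dot M_w(t)\|_F\le ce^{-\lambda t}
\end{equation*}
for some $c,\lambda>0$ and all $w,t$. Then there is $(G,w)\in\cH\times\Delta$ with
\begin{equation}
\omega(G,w)=w,\qquad\int_0^\infty h_G(t)^TM_w(t)\,dt=I. \label{eq:fp1}
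\end{equation}
This pair also satisfies
\begin{equation}
\int_0^\infty h_G(t)^T\dot M_w(t)\,dt=G. \label{eq:fp2}
\end{equation}
\end{lemma}

\emph{Proof of the lemma.} Let $\pi$ be the Euclidean projection onto $\Delta$, and fix $w_0\in\Delta$. For $\theta\in[0,1]$ and $w\in\R^k$, put
\begin{equation*}
\tilde M(t)=\theta M_{\pi(w)}(t)+(1-\theta)e^{-t}I .
\end{equation*}
On the open set $\cH\times\R^k$, consider the continuous homotopy
\begin{equation*}
\Theta_\theta(G,w)=\begin{pmatrix}\int_0^\infty e^{G^Tt}\tilde M(t)\,dt-Q_G\\[2pt] w-\theta\,\omega(G,\pi(w))-(1-\theta)w_0\end{pmatrix}.
\end{equation*}
There are constants $c_1,c_2$, independent of $\theta$ and $w$, with $\|\frac{d}{dt}\tilde M\|_F\le c_1$ and $\int_0^\infty\|\tilde M\|_F^2\,dt\le c_2$.

Let $(G,w)$ be a zero of $\Theta_\theta$. Then $w\in\Delta$ by convexity. Integration by parts and (\ref{eq:lyap}) give
\begin{equation}
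\int_0^\infty e^{G^Tt}\tfrac{d}{dt}\tilde M(t)\,dt=-I-G^TQ_G=Q_GG. \label{eq:parts}
\end{equation}
Multiplying by $Q_G^{-1}$ and using Lemma \ref{lem:kernel}, we get $\|G\|_F\le2dc_1$. Next,
\begin{equation*}
\tr Q_G=\int_0^\infty\tr\bigl(e^{G^Tt}\tilde M(t)\bigr)dt\le(c_2\tr Q_G)^{1/2},
\end{equation*}
so $\tr Q_G\le c_2$. If $Gx=zx$ for a complex unit vector $x$, then $x^*Q_Gx=1/(2|\mathrm{Re}\,z|)$. Hence $\mathrm{Re}\,z\le-1/(2c_2)$. All zeros of the homotopy therefore lie in one compact subset of $\cH\times\R^k$. Choose a bounded open neighborhood $O$ of this subset with closure in $\cH\times\R^k$.

For $\theta=0$, the map is smooth:
\begin{equation*}
\Theta_0(G,w)=\bigl((I-G^T)^{-1}-Q_G,\ w-w_0\bigr).
\end{equation*}
At a zero, $G$ is symmetric because $Q_G$ is. Then $Q_G=(-2G)^{-1}$, so $I-G=-2G$ and $G=-I$. Thus $(-I,w_0)$ is the only zero. By (\ref{eq:lyap}), the derivative of $Q_G$ at $-I$ in the direction $D$ is $(D+D^T)/4$. The derivative of $(I-G^T)^{-1}$ is $D^T/4$. The first component of $\Theta_0$ thus has derivative $-D/4$, and the zero is nondegenerate.

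The Brouwer degree of $\Theta_0$ on $O$ at $0$ is therefore $\pm1$. No zero of the homotopy lies on the boundary of $O$. By homotopy invariance \cite{deimling}, $\Theta_1$ has the same degree, and so it has a zero. This zero satisfies (\ref{eq:fp1}), and (\ref{eq:parts}) gives (\ref{eq:fp2}). The lemma is proved.

\medskip

We turn to the theorem. Let $\cB$ be the space of bounded functions $u$ on $\cP$ such that $t\mapsto u(P_t)$ is continuous for every $P\in\cP$. The operators $\sT_t$ form a semigroup of contractions on $\cB$. Put $V_N=\{\hat f:f\in\cF_N\}$. By Proposition \ref{prop:moments}, $V\subseteq V_N\subseteq\cB$.

Define $\sL:V\to V_N$ by $\sL\hat f=\widehat{\cL f}$ for $f\in\cF_n$. This is well defined, because $\widehat{\cL f}(P)$ is the derivative of $\hat f(P_t)$ at $t=0$. For $v\in V$ we have $\frac{d}{dt}\sT_tv=\sT_t\sL v$ pointwise on $\cP$. Write
\begin{equation*}
\delta_u(t)=\sup_{0\le\tau\le t}\dist(\sT_\tau u,V).
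\end{equation*}
In Steps 1--5 we construct a linear projection $\Pi$ of $V_N$ onto $V$ such that
\begin{equation}
\|\sT_tu-e^{t\Pi\sL}\Pi u\|\le(2d+1)^2\delta_u(t) \label{eq:goal}
\end{equation}
for all $u\in V_N$ and $t\ge0$. Step 6 converts $\Pi$ into an MCF.

\emph{Step 1: Coordinates.} Let $F_0$ be as in the proof of Proposition \ref{prop:NL}. Fix a finite set $F$ with $F_0\subseteq F\subseteq\cP$, and fix $\lambda\in(0,1)$. Let
\begin{equation*}
\Delta=\Bigl\{w\in\R^F:\ w_P\ge\lambda/|F|,\ \sum_{P\in F}w_P=1\Bigr\}.
\end{equation*}
Let $\mathbf{v}$ be a column vector whose entries form a basis of $V$. For $w\in\Delta$, the matrix $H_w=\sum_{P\in F}w_P\mathbf{v}(P)\mathbf{v}(P)^T$ is positive definite. Put $\xi_P=H_w^{-1/2}\mathbf{v}(P)$ for $P\in\cP$, so that
\begin{equation}
\sum_{P\in F}w_P\,\xi_P\xi_P^T=I. \label{eq:iso}
\end{equation}
Define the isomorphism $\sJ:\R^d\to V$ and the map $\sC:\cB\to\R^d$ by
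\begin{equation*}
(\sJ x)(P)=\xi_P^Tx,\qquad\sC u=\sum_{P\in F}w_Pu(P)\xi_P .
\end{equation*}
By (\ref{eq:iso}) and the Cauchy--Schwarz inequality,
\begin{equation}
\sC\sJ=I,\quad|\sC u|\le\|u\|,\quad\sum_{P\in F}w_P|D\xi_P|\le\|D\|_F \label{eq:basic}
\end{equation}
for every $D\in\R^{d\times d}$. Set $M_w(t)=e^{-\lambda t}\sC\sT_t\sJ$. Then
\begin{equation*}
\dot M_w(t)=e^{-\lambda t}\sC\sT_t(\sL-\lambda)\sJ .
\end{equation*}
Since $H_w^{-1/2}$ is continuous on the compact set $\Delta$, the family $M_w$ satisfies the hypotheses of Lemma \ref{lem:fixed}.

\emph{Step 2: Choice of $G$ and $w$.} For $G\in\cH$, $w\in\Delta$ and $P\in F$, write $h=h_G$ and define
\begin{align*}
\beta_P(G,w)={}&1+\int_0^\infty|h(\sigma)\xi_P|\,d\sigma+\int_0^\infty|h(\tau)^T\xi_P|\,d\tau\\
&+\int_0^\infty\!\!\int_0^\infty|h(\sigma)h(\tau)^T\xi_P|\,d\sigma\,d\tau .
\end{align*}
This is continuous in $(G,w)$, because $h_G$ decays exponentially, locally uniformly in $G$. By (\ref{eq:basic}) and Lemma \ref{lem:kernel},
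\begin{equation}
\sum_{P\in F}w_P\beta_P\le1+2d+2d+4d^2=(2d+1)^2. \label{eq:avg}
\end{equation}
Apply Lemma \ref{lem:fixed} with $\omega(G,w)=\pi(w+\beta(G,w))$, where $\beta=(\beta_P)_{P\in F}$ and $\pi$ is the Euclidean projection onto $\Delta$. Fix the resulting pair $(G,w)$, and write $Q=Q_G$.

The equation $w=\pi(w+\beta)$ means that $\beta^Tw'\le\beta^Tw$ for all $w'\in\Delta$. Take $w'$ equal to $\lambda/|F|$ in every coordinate, plus $1-\lambda$ in one coordinate. With (\ref{eq:avg}), this gives
\begin{equation}
\max_{P\in F}\beta_P\le\frac{(2d+1)^2}{1-\lambda}. \label{eq:max}
\end{equation}

\emph{Step 3: The projection.} Define $\sR:\cB\to\R^d$ by
\begin{equation*}
\sR u=\int_0^\infty e^{-\lambda\sigma}h(\sigma)^T\sC\sT_\sigma u\,d\sigma .
\end{equation*}
For every $\xi\in\R^d$,
\begin{equation}
|\xi^T\sR u|\le\|u\|\int_0^\infty|h(\sigma)\xi|\,d\sigma. \label{eq:Rbound}
\end{equation}
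Equations (\ref{eq:fp1}) and (\ref{eq:fp2}) say that $\sR\sJ=I$ and $\sR(\sL-\lambda)\sJ=G$. Hence $\Pi=\sJ\sR$ is a projection onto $V$, and $\Pi\sL\sJ=\sJ(G+\lambda I)$. Consequently,
\begin{equation}
e^{t\Pi\sL}\Pi u=e^{\lambda t}\sJ e^{Gt}\sR u. \label{eq:red}
\end{equation}

\emph{Step 4: The error.} Fix $u\in V_N$. Put $y(t)=e^{-\lambda t}\sT_tu$ and $x(t)=\sR y(t)$. By the semigroup property,
\begin{equation*}
x(t)=Q^{-1}\int_t^\infty e^{G^T(\sigma-t)}\sC y(\sigma)\,d\sigma .
\end{equation*}
The function $\sC y$ is bounded and continuous. Differentiating and using (\ref{eq:lyap}), we obtain
\begin{align*}
\dot x&=-Q^{-1}\sC y-Q^{-1}G^TQx\\
&=Gx+Q^{-1}(\sR-\sC)y,
\end{align*}
with $x(0)=\sR u$. Variation of constants and (\ref{eq:red}) give
\begin{multline}
e^{-\lambda t}\bigl(\sT_tu-e^{t\Pi\sL}\Pi u\bigr)=(I-\sJ\sR)y(t)\\
+\sJ\int_0^th(\tau)(\sR-\sC)y(t-\tau)\,d\tau. \label{eq:identity}
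\end{multline}
Both $I-\sJ\sR$ and $\sR-\sC$ vanish on $V$. When estimating them, we may therefore subtract a nearest element of $V$ from their argument. Also, $\dist(y(t-\tau),V)\le\delta_u(t)$ for $0\le\tau\le t$. For $P\in F$, (\ref{eq:Rbound}) gives
\begin{equation*}
\bigl|[(I-\sJ\sR)y(t)](P)\bigr|\le\delta_u(t)\Bigl(1+\int_0^\infty|h(\sigma)\xi_P|\,d\sigma\Bigr).
\end{equation*}
Similarly, (\ref{eq:basic}) and (\ref{eq:Rbound}) with $\xi=h(\tau)^T\xi_P$ give
\begin{multline*}
\bigl|\xi_P^Th(\tau)(\sR-\sC)y(t-\tau)\bigr|\\
\le\delta_u(t)\Bigl(|h(\tau)^T\xi_P|+\int_0^\infty|h(\sigma)h(\tau)^T\xi_P|\,d\sigma\Bigr).
\end{multline*}
The right side of (\ref{eq:identity}), evaluated at $P$, is thus at most $\beta_P\delta_u(t)$ in absolute value. By (\ref{eq:max}),
\begin{equation}
\bigl|(\sT_tu-e^{t\Pi\sL}\Pi u)(P)\bigr|\le\frac{(2d+1)^2e^{\lambda t}}{1-\lambda}\,\delta_u(t) \label{eq:finite}
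\end{equation}
for all $P\in F$, $u\in V_N$ and $t\ge0$. The expression inside the absolute value is affine in $P$, so (\ref{eq:finite}) holds on the convex hull of $F$. For finite $\cX$, taking $F$ to be the point masses and applying Step 6 gives the remark after the theorem.

\emph{Step 5: Removing $F$ and $\lambda$.} Let $\mathcal{K}(F,\lambda)$ be the set of all linear projections of $V_N$ onto $V$ that satisfy (\ref{eq:finite}) for all $P\in F$, $u\in V_N$ and $t\ge0$. It is nonempty by Step 4, and it is closed in a finite-dimensional space. It is also bounded: take $t=0$ and $P\in F_0$ in (\ref{eq:finite}), and note that $\max_{F_0}|v|$ is a norm on $V$.

These compact sets decrease when $F$ grows or $\lambda$ decreases. They therefore have the finite intersection property, and hence a common element $\Pi$. This projection satisfies (\ref{eq:goal}).

\emph{Step 6: The closure.} Operators now act entrywise on vectors of functions. The entries of $\Pi\hat\Psi_+$ lie in $V$, so there are $K$ and $K_0$ with $\Pi\hat\Psi_+=K\hat\Psi+K_0$. Then $\sL1=0$ and
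\begin{equation*}
\Pi\sL\hat\Psi=A\hat\Psi+b(K\hat\Psi+K_0)+r .
\end{equation*}
It follows that $\nu(t)=(e^{t\Pi\sL}\hat\Psi)(P)$ is the solution of (\ref{eq:closed}) for $\phi(\nu)=K\nu+K_0$. For $f\in\cF_N$ we have $\Pi\hat f=f_0+f_1^T\hat\Psi+f_2^T(K\hat\Psi+K_0)$, and so $\nu_f(t)=(e^{t\Pi\sL}\Pi\hat f)(P)$. Now (\ref{eq:main}) follows from (\ref{eq:goal}) and Proposition \ref{prop:NL}.

\subsection*{Proof of Theorem \protect\ref{thm:lower}}

Both examples have more separated time scales than an affine closure has nonzero eigenvalues. The next lemma gives the cost of a missing scale.

\begin{lemma}
\label{lem:scale}For every integer $m_0\ge1$ and every $\eta>0$ there is $\kappa>1$ with the following property. Let $k>0$, and let $D$ be a real $m_0\times m_0$ matrix with no eigenvalue of modulus in $(k/\kappa,k\kappa)$. Then every function $g(t)=x^Te^{Dt}y$ with $x,y\in\R^{m_0}$ satisfies
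\begin{equation*}
\sup_{t\ge0}|g(t)-e^{-kt}|\ge\tfrac12-\eta .
\end{equation*}
\end{lemma}

\emph{Proof of the lemma.} Rescale time so that $k=1$. If the claim fails, there are $\kappa_j\to\infty$ and corresponding $D_j$, $g_j$ with $|g_j(t)-e^{-t}|\le\frac12-\eta$ for all $t\ge0$. Put
\begin{equation*}
p_j(z)=\prod_{|z'|\le1/\kappa_j}(z-z')\prod_{|z'|\ge\kappa_j}(1-z/z'),
\end{equation*}
where $z'$ runs through the eigenvalues of $D_j$ with multiplicity. By the Cayley--Hamilton theorem, $p_j(d/dt)g_j=0$. Along a subsequence, $p_j(z)\to z^i$ coefficientwise for some $i\ge0$, and $g_j\to g$ weak-$*$ in $L_\infty(0,\infty)$. Hence $g^{(i)}=0$ in the sense of distributions. So $g$ agrees almost everywhere with a bounded polynomial, that is, with a constant. But $|g(t)-e^{-t}|\le\frac12-\eta$ almost everywhere, which no constant satisfies. The lemma is proved.

\medskip

\emph{Part (a).} Take $\kappa$ from Lemma \ref{lem:scale} with $m_0=m+2$, and put $k_i=\kappa^{2i}$. The species are $X_1,\dots,X_m,Y$, with the indices of the $X_i$ read modulo $m$. The reactions are
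\begin{equation*}
X_i+X_{i+1}\to Y,\qquad a_i(s)=k_is_is_{i+1},\quad i=1,\dots,m .
\end{equation*}
Let $\cX=\{x_0,\dots,x_m\}$, where $x_0$ consists of one molecule of $Y$, and $x_i$ consists of one $X_i$ and one $X_{i+1}$. The chain jumps from $x_i$ to the absorbing state $x_0$ at rate $k_i$.

A relation $\sum_i\alpha_ix_i=0$ forces $\alpha_0=0$, and forces cyclically consecutive coefficients among $\alpha_1,\dots,\alpha_m$ to be opposite. Up to scaling, the only affine relation is thus $\alpha_0=0$, $\alpha_i=(-1)^i$. Hence $d=m$, and a function $g$ on $\cX$ is affine exactly when $\sum_i\alpha_ig(x_i)=0$. Subtracting a multiple of $\alpha$ shows that any $g$ is within $|\sum_i\alpha_ig(x_i)|/m$ of an affine function.

Let $f$ be the count of $Y$. Its mean, starting from $x_i$ with $i\ge1$, is $1-e^{-k_it}$. Since $e^{-k_it}$ is monotone in $i$,
\begin{equation}
\Bigl|\sum_{i=1}^m(-1)^ie^{-k_it}\Bigr|\le1. \label{eq:alt}
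\end{equation}
By (\ref{eq:dist}), $\varepsilon^o_{NL}(f,\infty)\le1/m$.

For an affine MCF, write (\ref{eq:closed}) as a linear system for $(1,\nu)$, with matrix $D$ of size $m+2$. The derivative $\dot\nu$ always lies in the span of the vectors $\gamma_i=x_0-x_i$. This span has dimension at most $m-1$, because $\sum_i(-1)^i\gamma_i=0$. So $D$ has at most $m-1$ nonzero eigenvalues, and one of the $m$ disjoint intervals $(k_i/\kappa,k_i\kappa)$ contains none of their moduli. Start the chain at the corresponding $x_i$. Lemma \ref{lem:scale}, applied to $g=1-\nu_f$, gives $\varepsilon_\phi(f,\infty)\ge\frac12-\eta$.

It remains to construct the nonlinear MCF. Two distributions have the same means exactly when they differ by a multiple of $\alpha$. Put
\begin{equation}
c(P)=\min_{i=2,4,\dots,m}P(x_i),\qquad P^\sharp=P-c(P)\alpha. \label{eq:sharp}
\end{equation}
Then $0\le c(P)\le2/m$, and $P^\sharp$ is a distribution with the same means as $P$. It is unchanged if a multiple of $\alpha$ is added to $P$. Choose an affine map that sends each attainable mean vector $\nu$ to a signed measure of mass one with these means. Apply (\ref{eq:sharp}) to that measure, and let $\phi(\nu)$ be the vector of second moments of the result. This defines a globally Lipschitz, piecewise affine MCF with $\phi(\langle P,\Psi\rangle)=\langle P^\sharp,\Psi_+\rangle$ for $P\in\cP$.

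The CME preserves the condition $c=0$. Hence the means of the CME solution started at $P^\sharp$ solve (\ref{eq:closed}), and by uniqueness they equal $\nu$. The solutions started at $P$ and $P^\sharp$ differ by $c(P)(-1)^ie^{-k_it}$ at $x_i$, for $i\ge1$. The error in the mean of $Y$ is at most $c(P)$ by (\ref{eq:alt}). The error in the mean of $X_i$ is a sum of two of these differences, with opposite signs, so it is also at most $c(P)\le2/m$.

\emph{Part (b).} Let $\cX=\{0,\dots,d\}$ with $d=n+1$. Take $\kappa$ from Lemma \ref{lem:scale} with $m_0=d$ and $\eta=d^{-1/2}$, and put $k_i=\kappa^{2i}$. For $i=1,\dots,d$, reaction $i$ has $\gamma_i=-i$. Its propensity is the polynomial of degree $d$ that equals $k_i$ at $i$ and vanishes on the rest of $\cX$.

Put $\alpha_s=(-1)^s2^{-d}\binom ds$ and $z(s)=(-1)^s$. Then $\sum_s|\alpha_s|=\sum_s\alpha_sz(s)=1$ and $|\alpha_s|\le d^{-1/2}$. A function $g$ on $\cX$ agrees with an element of $\cF_n$ exactly when $\sum_s\alpha_sg(s)=0$. Subtracting a multiple of $z$ shows that any $g$ is within $|\sum_s\alpha_sg(s)|$ of such a function.

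In particular, $\mathbf{1}_{\{i\}}-\alpha_iz$ agrees on $\cX$ with some $f^{(i)}\in\cF_n$. Starting from $s$, its expectation at time $t$ is
\begin{equation*}
e^{-k_it}\mathbf{1}_{\{i\}}(s)-\alpha_i\,\mathbb{E}\bigl[z(S(t))\mid S(0)=s\bigr].
\end{equation*}
Hence $\varepsilon^o_{NL}(f^{(i)},\infty)\le2|\alpha_i|\le2d^{-1/2}$ for $i=1,\dots,d$.

For an affine MCF, the system for $(1,\nu)$ has a $d\times d$ matrix with a zero row. It has at most $d-1$ nonzero eigenvalues, so some interval $(k_i/\kappa,k_i\kappa)$ contains none of their moduli. Start the chain at this $i$. The true expectation of $f^{(i)}$ is within $d^{-1/2}$ of $e^{-k_it}$. Lemma \ref{lem:scale} now gives $\varepsilon_\phi(f^{(i)},\infty)\ge\frac12-2d^{-1/2}$.

\subsection*{Proof of Corollary \protect\ref{cor:conv}}

The exponential moment bound gives Assumption \ref{as:class} for every $n$. We estimate $\varepsilon^o_{NL}$ by a standard use of the Schwarz lemma. Let $P,P'\in\cP$ have the same moments up to order $n$. The function
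\begin{equation*}
Z(z)=\sum_s\bigl(P(s)-P'(s)\bigr)z_1^{s_1}\cdots z_q^{s_q}
\end{equation*}
is holomorphic and bounded by $2B$ on the polydisc $|z_i|<\zeta$. Its derivatives of order at most $n$ vanish at $(1,\dots,1)$, since they are differences of factorial moments.

The map $\chi(z)=\zeta(z-1)/(\zeta^2-z)$ sends the disc $|z|<\zeta$ conformally onto the unit disc, with $\chi(1)=0$. In the coordinates $\chi(z_i)$, apply the Schwarz lemma on each complex line through the origin. This gives
\begin{equation*}
|Z(z)|\le2B\max_i|\chi(z_i)|^{n+1}.
\end{equation*}
Let $\vartheta=\max_{|z|=\sqrt\zeta}|\chi(z)|<1$. Cauchy's estimates on the torus $|z_i|=\sqrt\zeta$, summed over $s$, give
\begin{equation*}
\|P-P'\|_{l_1}\le2B(1-\zeta^{-1/2})^{-q}\,\vartheta^{n+1}.
\end{equation*}
The CME does not increase $l_1$ distances. By the Cauchy--Schwarz inequality, for all $t\ge0$,
\begin{equation*}
|\langle P_t-P'_t,f\rangle|^2\le\|P-P'\|_{l_1}\langle P_t+P'_t,f^2\rangle\le c'\vartheta^n,
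\end{equation*}
where $c'$ depends only on $f$, $q$, $\zeta$ and $B$.

For each attainable value of $E_n(0)$, choose one $P'\in\cP$ with these moments and predict $\langle P'_t,f\rangle$. This shows that $\varepsilon^o_{NL}(f,\infty)\le(c'\vartheta^n)^{1/2}$. Since $d\le(n+1)^q$, Theorem \ref{thm:main} gives the claim for any $\varrho\in(\sqrt\vartheta,1)$.

\end{document}
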